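# Learning curve of the bayesian perceptron up to the exhaustion of the binary patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the generalization error of the bayesian perceptron trained and tested on uniformly drawn binary patterns, labelled without noise by an isotropic random teacher. The input size $N$ and the ratio $\alpha=P/N$ of examples to inputs tend to infinity, at arbitrary relative rates. We prove that the replica prediction $0.442/\alpha$ holds as long as $P=o(2^N)$, and that it then crosses over to a Planck law. The number of misclassified pairs of opposite patterns is self-averaging when its mean diverges, and Poisson distributed when its mean converges. With $P=2^{N-1}(\ln N+x)$, the optimal probability of perfect learning tends to $\exp(-0.442\,e^{-x})$. We also obtain the entropy of the teacher's Boolean function up to $o(N)$.

## I. Introduction

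A perceptron of weights $\mathbf w\in\mathbb R^N$ gives the label $\mathrm{sign}(\mathbf w\cdot\boldsymbol\xi)$ to the pattern $\boldsymbol\xi$. In the simplest learning problem, $P=\alpha N$ random patterns are labelled by a *teacher* perceptron $\mathbf v$ of uniformly random direction. The weights that reproduce these labels form a convex cone, the *version space*. The Gibbs algorithm picks a point of this cone at random, and the Bayes rule follows the majority of its points. The *bayesian perceptron* is its barycenter.

Statistical mechanics describes these rules for $N\to\infty$ at fixed $\alpha$. If $\alpha$ is then taken large, the generalization error behaves as $0.625/\alpha$ for the Gibbs algorithm [2], and as $0.442/\alpha$ for the Bayes rule [3] and the barycenter [4]. The bayesian value is also reached by minimizing a suitable cost function [5,6]. At fixed $\alpha$ the replica free energy is now proved, including for binary patterns [7]. For arbitrary $P$, the VC dimension gives upper bounds of order $N/P$ [8]. For continuous patterns there are a lower bound of the same order [9] and Amari's law for the entropic error at fixed $N$ [10]. None of these results gives the learning curve for binary patterns when $\alpha$ grows arbitrarily with $N$.

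Buhot, Torres Moreno and Gordon [1] asked how far the thermodynamic predictions apply to finite systems. Their simulations, made with binary patterns, gave errors below the theory. They attributed this to the training set being a fraction $\alpha N/2^N$ of a finite set of patterns, and they expected the error to vanish once this fraction exceeds one. This raises the question of where the replica law stops being valid, and what replaces it.

The question is difficult because the patterns cease to be random. When $P$ is of order $2^N$, the version space is shaped by the vertices of the hypercube closest to the teacher's hyperplane. These are the best solutions of a number partitioning problem. Any *fixed* number of them behave as independent patterns [11,12]. Here we need a number proportional to $N$, all determined by the single vector $\mathbf v$.

In this paper we obtain the whole curve. For $N\to\infty$ and $\alpha\to\infty$ with $P=o(4^N)$, the error of the Bayes rule and of the bayesian perceptron on a random binary pattern is

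$$\epsilon_g=(1+o(1))\,\frac{c_B}{\alpha}\,\frac{2\varphi}{e^{2\varphi}-1},\qquad \varphi=\frac{\alpha N}{2^N},\quad c_B\simeq0.442. \tag{1}$$

The fraction introduced in [1] is thus the exact scaling variable of the crossover. Theorem 1 below covers larger $P$ as well. Theorem 2 gives the fluctuations and the threshold for perfect learning, and Theorem 3 gives the entropy of the teacher's truth table.

## II. Theoretical results

The patterns $\pm\boldsymbol\xi\in\{-1,1\}^N$ carry the same information, so we work with the $M=2^{N-1}$ *pairs* of opposite patterns. We represent pair $\mu$ by one of its two members $\boldsymbol\xi^\mu$, chosen independently at random, and write

$$\mathbf a_\mu=\boldsymbol\xi^\mu/\sqrt N,\qquad t_\mu=\mathbf a_\mu\cdot\mathbf v,\qquad y_\mu=\mathrm{sign}\,t_\mu .$$

We may take $\mathbf v\sim\mathcal N(0,\Lambda^2I)$ with any $\Lambda>0$. Its posterior mean is parallel to the barycenter of the version space on the sphere.

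Let $p$ be the posterior probability that a test label is $+1$. The Bayes, Gibbs and entropic errors are the averages of

$$\ell_B=\min(p,1-p),\qquad \ell_G=2p(1-p),\qquad h=-p\ln p-(1-p)\ln(1-p).$$

The letter $\ell$ denotes any of these three functions. They are concave, so additional data can only decrease their averages. With $\phi$ and $\Phi$ the standard gaussian density and distribution function, put

$$\kappa_\ell=\int\ell(\Phi(z))\,dz,\qquad \kappa=\kappa_h=\int\frac{\phi^2}{\Phi(1-\Phi)}\,dz\simeq1.806,\qquad c_\ell=\frac{\kappa_\ell}{\kappa}.$$

The two forms of $\kappa$ agree by integration by parts. We have $c_B=\sqrt{2/\pi}/\kappa\simeq0.442$, $c_G=2/(\kappa\sqrt\pi)\simeq0.625$ and $c_h=1$.

In this section the training set $S$ contains each pair independently with probability $f=f(N)\le1$. The value $f=1$ is allowed. We choose

$$\Lambda=\frac{fM}{\sqrt{2\pi}\,N},$$

and assume only that $\Lambda\to\infty$. The fields $t_\mu$, $\mu\in S$, then have mean density $N$ at the origin. For $0\le\theta\le1$, let $S_\theta\subset S$ be nested sets that keep each element with probability $\theta$, and let $D_\theta$ be their labels. All entropies and posteriors are conditional on these sets.

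We shall temporarily give the student a *hint*, a gaussian side channel of the kind used in [7]. For fixed $r\ge1$, write

$$\mathbf v=\mathbf Y+\mathbf u,\qquad \mathbf Y\sim\mathcal N(0,(\Lambda^2-r^2)I),\qquad \mathbf u\sim\mathcal N(0,r^2I),$$

with $\mathbf Y$ and $\mathbf u$ independent. The hint is $\mathbf Y$, and we set $b_\mu=\mathbf a_\mu\cdot\mathbf Y$. For large $N$, the $b_\mu$ with $\mu\in S$ have mean density at most $2N$ everywhere.

By symmetry we may test on pair 1, whose label is withheld. We call $p_\theta$ the posterior probability of $y_1=1$ given the rest of $D_\theta$, and $p_\theta^Y$ this probability when the hint is also given. We write $\hat{\mathbb E}=(fM/N)\,\mathbb E$. The aim of this section is to prove that $\hat{\mathbb E}\,\ell(p_1)\to c_\ell$. Constants $C$ do not depend on $N$.

### A. The patterns close to a random hyperplane

We first show that these patterns have the moments of a matrix with independent entries. Linearly dependent patterns are treated in the spirit of [12].

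**Lemma 1.** *Let $\mathbf X\sim\mathcal N(0,\Lambda'^2I)$ be independent of $S$, with $\Lambda'/\Lambda\to1$. Let $G$ be a fixed bipartite multigraph with row vertices $1,\dots,k$, some column vertices, and $c$ connected components. Let $g_1,\dots,g_k$ be integrable on $\mathbb R$, and bounded if $k\ge4$. Put*

$$T=N^{-c}\sum_{\mu,i}\ \prod_{j=1}^k g_j(\mathbf a_{\mu_j}\cdot\mathbf X)\prod_{(j,l)\in G}a_{\mu_j i_l},$$

*where the $\mu_j\in S$ are distinct and the coordinates $i_l$ are distinct. Then $\mathbb ET\to\prod_j\int g_j$ if $G$ is a forest with every edge doubled, and $\mathbb ET\to0$ otherwise.*

*Proof.* In expectation, the sum over $\mu$ is $(fM)^k$ times an average over $k$ independent uniform patterns, restricted to distinct pairs. Call $q_{jl}$ the scalar products of the corresponding vectors $\mathbf a$. The sum over $i$ is bounded by a power of $N$, and $fM/\Lambda'\sim\sqrt{2\pi}N$.

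The Gram determinant of $d$ linearly independent patterns is a positive integer. Their fields therefore have joint density at most $N^{d/2}\Lambda'^{-d}$. By Hoeffding's inequality, linearly independent tuples with some $|q_{jl}|>N^{-1/3}$, $j\ne l$, contribute $o(1)$.

Consider next tuples of rank $d<k$. A subspace of dimension $d$ contains at most $2^d$ vertices, so $k\ge4$. Take $d$ of the patterns as a basis, and suppose that all $2^d$ sign combinations occur among their $N$ coordinates. If $\sum_jx_j\boldsymbol\xi^j$ is a vertex, then $(\sum_j\pm x_j)^2=1$ for all choices of signs. Hence only one $x_j$ is nonzero, and the span contains no further pair. Thus only a fraction at most $2^d(1-2^{-d})^N$ of the bases contribute. The density bound and $f^k\le f^d$ make their total exponentially small.

For the remaining tuples, expand the gaussian density in the $q_{jl}$. On this density $\partial/\partial q_{jl}$ acts as $\partial^2/\partial z_j\partial z_l$. Hence $(fM)^k\,\mathbb E_{\mathbf X}\prod_j g_j$ equals

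$$\Big(\frac{fM}{\Lambda'}\Big)^k\Big[\sum_{|m|<D}\ \prod_{j<l}\frac{q_{jl}^{m_{jl}}}{m_{jl}!}\ \prod_j\int g_j(b)\,\phi^{(d_j)}(b/\Lambda')\,db+O(N^{-D/3})\Big],$$

where $d_j=\sum_{l\neq j}m_{jl}$ and $m_{lj}=m_{jl}$. For large fixed $D$ the remainder contributes $o(1)$. By Hoeffding's inequality we may also drop the restriction on the patterns.

Expanding a factor $q_{jl}=\sum_ia_{ji}a_{li}$ adds to $G$ a path from $j$ to $l$ through a column vertex, which may coincide with other column vertices. A resulting graph $G'$ has $n_v$ vertices, $n_e$ edges and $c'\le c$ components. It contributes only if all edge multiplicities are even, and then at order $N^{n_v-c-n_e/2}$. Since $n_v\le n_e/2+c'$, every term is bounded. A term can survive only if $c'=c$ and $G'$ is a doubled forest.

Terms with an odd $d_j$ vanish in the limit, because $\phi^{(d_j)}(0)=0$. Suppose that $m\ne0$ and all $d_j$ are even. The added edges then have even degree at every vertex, so they cover each edge of the forest an even number of times. They therefore share no edge with $G$. As $c'=c$, the ends of an added path are already connected in $G$. This produces a cycle, which is impossible. Only $m=0$ remains, and it gives the stated limit. ∎

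### B. The distribution of the fields

Let $\sigma=\sigma(\theta,r)$ be the positive root of

$$\sigma^2/r^2+\theta\kappa\sigma=1. \tag{2}$$

Let $\pi_\mu$ be the conditional law of $t_\mu$ given $(\mathbf Y,D_\theta)$, and let $e_\mu$ be the indicator of $\mu\in S_\theta$.

**Proposition 1.** *Fix $r$, $0<\theta\le1$ and an integer $L\ge1$. The measure giving mass $1/N$ to each $(b_\mu,e_\mu,t_\mu,\pi_\mu)$ with $\mu\in S$ and $|b_\mu|\le L$ converges weakly, in probability and in mean, to the following law:*

- *$b$ has Lebesgue measure on $[-L,L]$, and independently $e=1$ with probability $\theta$;*
- *$m\sim\mathcal N(b,r^2-\sigma^2)$ and $t\sim\mathcal N(m,\sigma^2)$;*
- *$\pi=\mathcal N(m,\sigma^2)$ if $e=0$, and $\pi$ is this law conditioned on the sign of $t$ if $e=1$.*

*Proof.* We smooth the problem and compare it with a gaussian one by polynomial approximation, a method developed for message passing algorithms [13].

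*Step 1: the smoothed problem.* Let $A$ be the matrix of rows $\mathbf a_\mu$ with $\mu\in S$ and $|b_\mu|\le L$. It is independent of $\mathbf u$. For these rows only, give the student $\tilde y_\mu=e_\mu\,\mathrm{sign}(t_\mu+s\zeta_\mu)$, where $s>0$ and the $\zeta_\mu$ are independent logistic variables. With $V(\tilde y,t)=\ln(1+e^{-\tilde yt/s})$, the posterior of $\mathbf u$ is

$$\nu(d\mathbf u)\propto\exp\Big[-\frac{|\mathbf u|^2}{2r^2}-\sum_\mu V\big(\tilde y_\mu,b_\mu+(A\mathbf u)_\mu\big)\Big]d\mathbf u .$$

The *gaussian model* is defined in the same way, with $2LN$ rows, independent $\mathcal N(0,1/N)$ entries, and independent $b_\mu$ uniform on $[-L,L]$.

The *marks* of a row are $b_\mu$ and two uniform variables that generate $e_\mu$ and $\zeta_\mu$. The marks of the columns are $\mathbf u$ and finitely many other independent gaussian vectors. A *polynomial vector* is built from the marks by a fixed finite sequence of coordinatewise polynomials and multiplications by $A$ or $A^T$.

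Take $1/N$ times the sum of the coordinates of a polynomial vector, and split it according to coincidences of indices. Its mean is a linear combination of quantities $\mathbb ET$ with $G$ connected. In its second moment, connected graphs contribute $O(1/N)$ and the limit for two components factorizes. Wick's formula gives the rule of Lemma 1 in the gaussian model too. These normalized sums therefore converge in $L^2$ to the same constants in both models. Likewise, $N^{-1}\mathbb E\,\mathrm{tr}(A^TA)^j$ has the same limit in both.

*Step 2: large singular values.* Put $B=2(1+\sqrt{2L})^2$, twice the upper edge of the limiting gaussian spectrum. Let $\Pi$ project on the eigenvalues of $A^TA$ above $B$, and put $A'=A-A\Pi$. For every $j\geq1$,

$$\|A\Pi\|_{HS}^2\le B^{1-j}\,\mathrm{tr}(A^TA)^j,\qquad |A\Pi\mathbf x|^2\le B^{1-2j}|(A^TA)^j\mathbf x|^2,$$

and similarly for the transpose. Apply Step 1 and let $j\to\infty$. This gives

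$$\mathbb E\|A\Pi\|_{HS}^2=o(N). \tag{3}$$

It also shows that $A\Pi$ and its transpose map polynomial vectors to vectors of norm $o(\sqrt N)$, in probability.

We use the following inequalities [14]. If the density of $\nu'$ is $e^{-|\mathbf u|^2/2r^2}$ times a log-concave function, the quadratic Wasserstein distance satisfies

$$W_2(\nu,\nu')^2\le2r^2\,\mathrm{KL}(\nu\|\nu')\le r^4\int\Big|\nabla\ln\frac{d\nu}{d\nu'}\Big|^2d\nu. \tag{4}$$

Let $\nu'$ be $\nu$ with $A'$ in place of $A$. Writing $V'=\partial_tV$, the gradient in (4) has norm at most

$$|\Pi A^TV'(\tilde y,b+A\mathbf u)|+C|A\Pi\mathbf u|.$$

On average, a sample of $\nu$ may be replaced by the true $\mathbf u$. Given the true $\mathbf u$, the scores $V'(\tilde y_\mu,t_\mu)$ are independent, centered and bounded. Both terms thus have mean square at most $C\,\mathbb E\|A\Pi\|^2_{HS}$, and $\mathbb EW_2(\nu,\nu')^2=o(N)$.

*Step 3: the two models have the same limit.* We use Theorem 2.10 of [15], viewing $A$ as a stack of square blocks. In the gaussian model it gives the following statement. Subtract from each matrix product a suitable deterministic linear combination of earlier vectors. The joint empirical moments of the resulting vectors and the marks then converge to those of a centered gaussian vector and independent marks.

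The resulting vectors are themselves polynomial, so by Step 1 this convergence holds on the hypercube too. Every vector in the construction is a coordinatewise polynomial in them and the marks. The limit law is determined by its moments, and polynomials are dense in its $L^2$.

Call a vector, defined by the same rule in both models, *regular* if for every $\varepsilon>0$ one polynomial vector approximates it within $\varepsilon\sqrt N$ in both models, with probability tending to one. By the preceding paragraph, a coordinatewise function of polynomial vectors is regular if it has polynomial growth and is almost everywhere continuous for the limit law. In particular $e$ and $\tilde y$ are regular. Lipschitz coordinatewise maps preserve regularity, and so do $A'$ and $A'^T$ by Step 2. Empirical laws and normalized scalar products of regular vectors have the same deterministic limits in both models.

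Now run the Langevin iteration

$$\mathbf x_{n+1}=\mathbf x_n+\varepsilon\nabla\ln\nu'(\mathbf x_n)+\sqrt{2\varepsilon}\,\mathbf z_n,\qquad \mathbf x_0=0,$$

with independent standard gaussian $\mathbf z_n$. Each iterate is regular. The function $-\ln\nu'$ is $r^{-2}$-strongly convex and has a $C$-Lipschitz gradient. By Theorem 1 of [16], for small $\varepsilon$ the $W_2$ distance from the law of $\mathbf x_n$ to $\nu'$ is at most

$$(1-\varepsilon/r^2)^n\Big(\int|\mathbf u|^2d\nu'\Big)^{1/2}+C\sqrt{\varepsilon N}.$$

The integral has mean $O(N)$. Independent samples $\mathbf u^1,\dots,\mathbf u^k$ of $\nu$ can therefore be approximated by regular vectors, within an arbitrarily small multiple of $\sqrt N$. So can the fields $b+A\mathbf u^i$, by (3), since each $\mathbf u^i$ has law $\mathcal N(0,r^2I)$ given $A$. Put $\mathbf u^0=\mathbf u$. The joint empirical law of $b$, $e$, $\tilde y$ and these fields, and the overlaps $\mathbf u^i\cdot\mathbf u^j/N$, thus have the same deterministic limits in both models.

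*Step 4: solution of the gaussian model.* The $\mathbf u^i$, $i\ge0$, are exchangeable. Their limiting overlaps are therefore $r^2$ for $i=j$ and $r^2-\tilde\sigma^2$ otherwise, for some $\tilde\sigma\in[0,r]$.

Erase the label of one row. By (4) this moves $\nu$ by $O(1)$ in $W_2$, and leaves these limits unchanged. The row is now independent of the samples. Its fields are thus asymptotically independent $\mathcal N(m,\tilde\sigma^2)$ variables, with a common $m\sim\mathcal N(b,r^2-\tilde\sigma^2)$. Restoring the label tilts the posterior law of the field by $e^{-V}$. This identifies the limit up to the value of $\tilde\sigma$.

To find this value, take the scalar product of the identity $\int(\mathbf u/r^2+A^TV')\,d\nu=0$ with $\mathbf u^0/N$ and average. In the limit, the posterior mean of $-V'$ is the score $Q=\partial_m\ln\mathbb P(\tilde y|m)$. We have $\mathbb E[Q|m,b]=0$ and $\mathbb E[t-m|\tilde y,m]=\tilde\sigma^2Q$. Hence

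$$1-\tilde\sigma^2/r^2=\theta\tilde\sigma^2\int_{-L}^L\mathbb E[\mathcal I(m)|b]\,db,$$

where $\mathcal I(m)$ is the Fisher information on $m$ of a non-erased noisy label. In particular $\tilde\sigma>0$.

A noisy label is a noiseless one at a randomly shifted $m$. Convexity of the Fisher information gives $\int\mathcal I\,dm\le\kappa/\tilde\sigma$, and so $\tilde\sigma\ge\sigma$. As $s\to0$ and $L\to\infty$, Fatou's lemma gives the opposite inequality for every limit point. Thus $\tilde\sigma\to\sigma$.

*Step 5: removal of the smoothing.* Given the hint, compare both $\nu$ and the posterior given $D_\theta$ with the posterior given $(D_\theta,\tilde y)$. The two mean relative entropies are bounded by $H(D_\theta|\tilde y,\mathbf Y)$ and $H(\tilde y|D_\theta,\mathbf Y)$. A label is flipped with probability at most $Cs/r$. By subadditivity, for small $s$ both entropies are at most

$$2N\Big[\int_{|b|>L}h(\Phi(b/r))\,db+2L\,h(Cs/r)\Big].$$

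Take $L$ large and then $s$ small. By (4), the samples of the smoothed and exact posteriors can be coupled at a mean square distance that is an arbitrarily small multiple of $N$. Step 2, applied to any *fixed* window $|b|\le L_0$, gives the same conclusion for the fields in that window.

Finally, averaging over the samples gives the limits of all products of integrals of bounded Lipschitz functions against $\pi_\mu$. These products determine the stated weak limit. The convergence also holds in mean, because the number of rows divided by $N$ is bounded in $L^2$. ∎

When $b$ ranges over the whole line, $m$ has Lebesgue measure. Large $|b|$ are controlled by $\mathbb E[\ell(p_\theta^Y)|\mathbf Y]\le\ell(\Phi(b_1/r))$. The rows with $e_\mu=0$ therefore give

$$\hat{\mathbb E}\,\ell(p^Y_\theta)\to\kappa_\ell\,\sigma(\theta,r)\qquad(0<\theta<1). \tag{5}$$

### C. The faces of the version space

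Equation (5) needs a positive fraction of unlabelled patterns. It does not exclude that the last labels of the hypercube are determined by the others. To exclude this we study the faces of the version space.

**Proposition 2.** *For fixed $r$, $\ \liminf\hat{\mathbb E}\,\ell(p_1^Y)\ge\kappa_\ell\,\sigma(1,r)$.*

*Proof.* Take $\theta=1$. For $\mu\in S$, condition on the hint and on the other labels. Let $p^\mu$ be the probability of $t_\mu>0$, and $d_\mu$ the density of $t_\mu$ at zero. Let $j_\mu$ be the density of $|t_\mu|$ at $0^+$ when $y_\mu$ is also known.

If the hyperplane of $\mu$ cuts the cone defined by the other labels, $j_\mu$ equals $d_\mu/p^\mu$ or $d_\mu/(1-p^\mu)$, according to $y_\mu$. Otherwise $j_\mu=d_\mu=\ell(p^\mu)=0$. Summing over the cones gives

$$\mathbb E[j_\mu|\mathbf Y,S]=2\,\mathbb E[d_\mu|\mathbf Y,S]=\frac2r\,\phi(b_\mu/r),\qquad \mathbb E\sum_{\mu\in S}d_\mu=N. \tag{6}$$

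We first show that the surface is not carried by a few faces:

$$\Sigma\equiv\mathbb E\sum_{\mu\in S}j_\mu^{5/4}\le CN. \tag{7}$$

Let $\bar{\mathbf v}$ be the posterior mean. The divergence theorem gives

$$\sum_{\mu\in S} j_\mu y_\mu\mathbf a_\mu=(\bar{\mathbf v}-\mathbf Y)/r^2. \tag{8}$$

There are finitely many cones. The scalar product of (8) with an interior point of each shows that $\Sigma<\infty$.

The posterior law of $|t_\mu|$ is log-concave. Its hazard rate is nondecreasing and starts from $j_\mu$, so it is stochastically dominated by the exponential law of rate $j_\mu$. Denoting posterior averages by brackets, we obtain

$$\langle|t_\mu|^\beta\rangle\le\Gamma(1+\beta)\,j_\mu^{-\beta}\quad(\beta>0),\qquad \langle|t_\mu|^{-1/4}\rangle\ge j_\mu^{1/4}, \tag{9}$$

the second bound by Jensen's inequality. Define

$$g(t)=\mathrm{sign}(t)\,|t|^{-1/4}\,\mathbf 1_{|t|\le1},\qquad W(t)=\big(|t|^{3/4}+|t|^{5/4}\big)^{-1},$$

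$$\mathbf K=\sum_{\mu\in S}g(t_\mu)\mathbf a_\mu,\qquad R_\mu=\mathbf a_\mu\cdot\mathbf K-g(t_\mu).$$

The functions $g$, $g^2$ and $W$ are integrable. Lemma 1 with $k\le3$ gives $\mathbb E|\mathbf K|^2\le CN$ and $\mathbb E\sum_\mu W(t_\mu)R_\mu^2\le CN$. Also $\mathbb E|\bar{\mathbf v}-\mathbf Y|^2\le Nr^2$. The scalar product of (8) with $\mathbf K$, followed by the Cauchy–Schwarz inequality, yields

$$\mathbb E\sum_\mu j_\mu|g(t_\mu)|\le CN+\mathbb E\sum_\mu j_\mu|R_\mu|\le CN+\Big(CN\,\mathbb E\sum_\mu\frac{j_\mu^2}{W(t_\mu)}\Big)^{1/2}.$$

The teacher is a sample of the posterior, and $|g(t)|\ge|t|^{-1/4}-1$. By (6) and (9), the left side is at least $\Sigma-2N$. The last expectation is at most $2\Sigma+2\,\mathbb E\sum j_\mu^{3/4}$, and $\mathbb E\sum j_\mu^{3/4}\le CN$ by (6) and Jensen's inequality. Thus $\Sigma\le CN+C\sqrt{N(\Sigma+N)}$, which proves (7).

By (6), the formula $\mathbb E_0[\,\cdot\,]=N^{-1}\mathbb E\sum_\mu d_\mu[\,\cdot\,]$ defines a probability $\mathbb P_0$. Put $U^+=p^\mu/d_\mu$ and $U^-=(1-p^\mu)/d_\mu$. Then

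$$\hat{\mathbb E}\,\ell(p_1^Y)=\mathbb E_0\Big[(U^++U^-)\,\ell\Big(\frac{U^+}{U^++U^-}\Big)\Big], \tag{10}$$

$$\mathbb P_0(U^\pm<x)=\frac1N\,\mathbb E\sum_{\mu:\,y_\mu=\pm1}j_\mu\mathbf 1_{j_\mu>1/x}.$$

By (6) and (7), large values of $|b_\mu|$ or $j_\mu$ contribute uniformly little to the last sum.

Suppose that log-concave densities $\rho_n$ on the half-line converge weakly to a truncated gaussian $\rho$. They then converge pointwise in the interior [17]. Since $\rho_n(0^+)\le\rho_n(\delta)^2/\rho_n(2\delta)$, it follows that $\limsup\rho_n(0^+)\le\rho(0^+)$. This upper semicontinuity and Proposition 1 give

$$\limsup\mathbb P_0(U^\pm<x)\le\mathbb P(U_\infty^\pm<x),\qquad U^\pm_\infty=\sigma\,\frac{\Phi(\pm z)}{\phi(z)},\quad z\sim\mathcal N(0,1).$$

Now $U_\infty^+$ increases with $z$ and $U_\infty^-$ decreases. The marginal bounds therefore control the joint law:

$$\liminf\mathbb P_0(U^+\ge x,\,U^-\ge x')\ge\big[1-\mathbb P(U^+_\infty<x)-\mathbb P(U^-_\infty<x')\big]_+=\mathbb P(U^+_\infty\ge x,\,U^-_\infty\ge x').$$

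The function $\ell$ is a positive mixture of the functions $\min\{(1-\gamma)p,\gamma(1-p)\}$, $0<\gamma<1$. For such a function, (10) equals

$$\int_0^\infty\mathbb P_0\big((1-\gamma)U^+\ge x,\ \gamma U^-\ge x\big)\,dx.$$

By Fatou's lemma, the lower limit of (10) is at least its value for $U_\infty^\pm$. This value is $\sigma\,\mathbb E[\ell(\Phi(z))/\phi(z)]=\sigma\kappa_\ell$. ∎

### D. Removing the hint

Once the labels are known, a hint of large width tells little beyond the norm of the teacher.

**Lemma 2.** *For fixed $r\ge1$ and $\frac12\le\theta\le1$, with an absolute constant $C$,*

$$\big|I(\mathbf v;\mathbf Y|D_\theta)-\ln(\Lambda/r)\big|\le CN/r+o(N).$$

*Proof.* The hint is equivalent to an observation of $\mathbf v$ in gaussian noise of precision $r^{-2}-\Lambda^{-2}$. The labels depend only on the direction of $\mathbf v$. The information is thus at least that obtained on $|\mathbf v|$ when the direction is known. As $|\mathbf v|/\Lambda$ has a uniformly bounded density, this is at least $\ln(\Lambda/r)-C$.

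For the upper bound, let $\mathcal M(x)$ be the minimal mean square error on $\mathbf v$, given $D_\theta$ and a hint of width $x$. The derivative of the information with respect to the precision is $\mathcal M/2$ [18], so

$$I(\mathbf v;\mathbf Y|D_\theta)=\int_r^\Lambda\mathcal M(x)\,x^{-3}\,dx. \tag{11}$$

Write $\mathbf v=\rho\Lambda\mathbf G+x\mathbf Z$, where $\rho^2=1-x^2/\Lambda^2$ and $\mathbf G,\mathbf Z$ are independent standard gaussian vectors. The hint reveals $\mathbf G$. We estimate $\mathbf Z$ by the best multiple of

$$\mathbf J=|\mathbf G|\sum_{\mu\in S_\theta}\psi_\mu\mathbf a_\mu,\qquad \psi_\mu=y_\mu-\mathrm{sign}(\mathbf a_\mu\cdot\mathbf G).$$

This gives $\mathcal M(x)\le x^2[N-(\mathbb E\,\mathbf Z\cdot\mathbf J)^2/\mathbb E|\mathbf J|^2]$. Put $n=\theta fM$.

Since $\psi_\mu\,\mathbf a_\mu\cdot\mathbf Z\ge0$, we may bound $|\mathbf G|$ from below by the norm of its component orthogonal to $\mathbf a_\mu$. This norm is independent of the other factors, and its squared mean is $N-\frac32+O(1/N)$. Hence

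$$(\mathbb E\,\mathbf Z\cdot\mathbf J)^2\ge\frac2\pi\,n^2(1-\rho^2)\Big(N-\frac32-\frac CN\Big).$$

For two patterns of overlap $q=\mathbf a_\mu\cdot\mathbf a_{\mu'}$, we have $\mathbb E\psi_\mu\psi_{\mu'}=\frac4\pi(\arcsin q-\arcsin\rho q)$. Differentiating with respect to the scale of $\mathbf G$ gives

$$\mathbb E|\mathbf G|^2\psi_\mu\psi_{\mu'}=\frac4\pi\Big[N(\arcsin q-\arcsin\rho q)-\frac{q\rho(1-\rho^2)}{\sqrt{1-\rho^2q^2}}\Big].$$

For $|q|<1$, the product of this expression with $q$ is at most

$$\frac4\pi(1-\rho)\Big[\frac{Nq^2}{\sqrt{1-q^2}}-\rho(1+\rho)q^2\Big].$$

Over the hypercube, $q^2$, $q^4$ and $q^6$ have means $1/N$, $3/N^2+O(N^{-3})$ and $O(N^{-3})$. Values $|q|>\frac12$ are exponentially rare. Adding the diagonal terms,

$$\mathbb E|\mathbf J|^2\le\frac4\pi\,nN\arccos\rho+\frac4\pi\,n^2(1-\rho)\Big[1-\frac1{2N}+C\big(N^{-2}+1-\rho^2\big)\Big].$$

Since $N\arccos\rho\le Cn(1-\rho)/x$, we conclude that

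$$\mathcal M(x)\le x^2\Big[1+C\Big(\frac1N+\frac Nx+\frac{Nx^2}{\Lambda^2}\Big)\Big].$$

As $\ln\Lambda\le N$, the range $x\le\delta\Lambda$ contributes at most $\ln(\Lambda/r)+C(1+N/r+N\delta^2)$ to (11).

For $x>\delta\Lambda$ we use the Hebb vector $\sum_{\mu\in S_\theta} y_\mu\mathbf a_\mu$ instead. Its mean scalar product with $\mathbf v$ is $n\Lambda\sqrt{2/\pi}$, and its mean square is at most $n+\frac2\pi n^2(N^{-1}+CN^{-2})$. Hence $\mathcal M(x)\le C(\Lambda^2+N\Lambda)$, and this range contributes at most $C\delta^{-2}(1+N/\Lambda)=o(N)$. Finally let $\delta\to0$. ∎

**Proposition 3.** *If $f\le1$ and $fM/N\to\infty$, then $\hat{\mathbb E}\,\ell(p_1)\to c_\ell$.*

*Proof.* The lower bound follows from Proposition 2, because $\sigma(1,r)\to1/\kappa$ as $r\to\infty$.

The entropy of the labels is multilinear in the probabilities of including the pairs. Hence

$$\frac{d}{d\theta}H(D_\theta)=N\hat{\mathbb E}\,h(p_\theta),\qquad \frac{d}{d\theta}H(D_\theta|\mathbf Y)=N\hat{\mathbb E}\,h(p^Y_\theta). \tag{12}$$

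The labels are functions of $\mathbf v$, so

$$H(D_\theta)-H(D_\theta|\mathbf Y)=I(\mathbf v;\mathbf Y)-I(\mathbf v;\mathbf Y|D_\theta). \tag{13}$$

For $\frac12\le\theta_0<1$, Lemma 2 therefore gives

$$\int_{\theta_0}^1\hat{\mathbb E}\big[h(p_\theta)-h(p_\theta^Y)\big]\,d\theta\le C/r+o(1).$$

If $C'h-\ell$ is concave, the same bound holds for $\ell$ with a factor $C'$, by Jensen's inequality. Monotonicity in $\theta$, equation (5) and $\sigma(\theta_0,r)\le1/(\theta_0\kappa)$ then give

$$\limsup\hat{\mathbb E}\,\ell(p_1)\le\frac{c_\ell}{\theta_0}+\frac{CC'}{r(1-\theta_0)}.$$

Let $r\to\infty$ and then $\theta_0\to1$. This settles $h$ and $\ell_G$. For $\ell_B$, apply the argument to a smooth concave function between $\ell_B$ and $(1+\delta)\ell_B$, for which (5) holds equally, and let $\delta\to0$. ∎

## III. Finite size results

To treat the barycenter and the fluctuations, we need to know that all reasonable versions of the Bayes rule make nearly the same predictions.

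Call a data set $\mathcal G$ *intermediate* if it consists of the labels of a random set $S'$, with or without the hint. Here $S'$ is independent of $(\mathbf Y,\mathbf u)$, does not contain pair 1, and satisfies $S_\theta\setminus\{1\}\subset S'\subset S$ except with probability $o(N/fM)$. Let $p^{\mathcal G}=\mathbb P(y_1=1|\mathcal G)$. Call an event or a nonnegative quantity *negligible* if its $\hat{\mathbb E}$ tends to zero when we take upper limits $N\to\infty$, $\theta\uparrow1$ and $r\to\infty$, in this order.

**Lemma 3.** *For intermediate $\mathcal G$, the numbers $p^{\mathcal G}-\frac12$, $\ \mathbb E[t_1|\mathcal G]$ and $p_\theta^Y-\frac12$ are nonzero and of the same sign, outside a negligible event.*

*Proof.* Posterior probabilities form a martingale. By Proposition 2, and Proposition 3 at density $\theta f$,

$$2\,\hat{\mathbb E}(p^{\mathcal G}-p_\theta)^2\le\hat{\mathbb E}\big[\ell_G(p_\theta)-\ell_G(p_1^Y)\big]+o(1)\le\kappa_G\Big(\frac1{\theta\kappa}-\sigma(1,r)\Big)+o(1).$$

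So $(p^{\mathcal G}-p_\theta)^2$ is negligible. This applies in particular to $p^{\mathcal G}=p_\theta^Y$ and $p^{\mathcal G}=p^Y_1$. By Proposition 1 and the tail bound used for (5), the event $|p_\theta^Y-\frac12|\le\delta$ has limiting $\hat{\mathbb E}$ at most $C\delta$. Chebyshev's inequality proves the claim for $p^{\mathcal G}$.

A log-concave law has mass at least $1/e$ on each side of its mean [19]. For $\mathbb E[t_1|\mathcal G]$ it is therefore enough to consider the event $\mathcal A=\{\frac14\le p_\theta\le\frac34\}$. We show that the posterior law of $t_1$ is nearly gaussian there.

Fix a bounded Lipschitz function $F$. Let $F_\theta$ be the mean of $F(t_1)$ given the hint and the labels in $S_\theta\setminus\{1\}$. Let $F_\theta'$ be this mean when $y_1$ is given too. For fixed $L$,

$$\hat{\mathbb E}\,\mathbf 1_{|b_1|\le L}(F_1'-F_\theta')^2=\hat{\mathbb E}\,\mathbf 1_{|b_1|\le L}\big(F_1'^2-F_\theta'^2\big).$$

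By Proposition 1 for the rows with $e=1$, the two terms on the right tend to the same continuous function of $\sigma$, taken at $\sigma(1,r)$ and $\sigma(\theta,r)$. Their difference vanishes as $\theta\to1$. Moreover,

$$|F_1-F_\theta|\le2\|F\|_\infty|p_1^Y-p_\theta^Y|+\mathbb E\big[\,|F_1'-F_\theta'|\ \big|\ \mathbf Y,\ (y_\mu)_{\mu\in S\setminus\{1\}}\big].$$

The part of $\mathcal A$ with $|b_1|>L$ can be discarded for large $L$. Indeed, $p_\theta^Y\in[\frac18,\frac78]$ there outside a negligible event, and the tail bound used for (5) applies.

Proposition 1 for the rows with $e=0$ expresses $F_\theta$ through $p_\theta^Y$, which may be replaced by $p_\theta$. Altogether, $\mathbf 1_{\mathcal A}|F_1-\int F\,d\pi^\circ|$ is negligible, where

$$\pi^\circ=\mathcal N\big(\sigma\Phi^{-1}(p_\theta),\,\sigma^2\big).$$

Both $\mathcal A$ and $\pi^\circ$ depend only on the labels in $S_\theta\setminus\{1\}$. By Jensen's inequality we may therefore replace $F_1$ by $\mathbb E[F(t_1)|\mathcal G]$.

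Weak convergence of log-concave laws to a gaussian implies convergence of their means [17], and on $\mathcal A$ the laws $\pi^\circ$ lie in a compact family. So for every $\delta>0$, the mean $\mathbb E[t_1|\mathcal G]$ is within $\delta$ of $\sigma\Phi^{-1}(p_\theta)$ on $\mathcal A$, outside a negligible event. Letting $\delta\to0$ completes the proof. ∎

We now return to $P$ patterns drawn independently and uniformly from the hypercube. A given pair is absent from the training set with probability

$$\eta=(1-1/M)^P.$$

Let $\epsilon_\ell$ be the mean error on a uniform binary test pattern, averaged over the training set and the isotropic teacher.

**Theorem 1.** *Let $N\to\infty$ and $P/N\to\infty$, with no upper bound on $P$. The Bayes, Gibbs and entropic errors satisfy*

$$\epsilon_\ell=(1+o(1))\,c_\ell\,\frac NM\,\frac{\eta}{1-\eta}. \tag{14}$$

*The error of the bayesian perceptron satisfies (14) with the constant $c_B$.*

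*Proof.* Fix a small $\delta>0$ and put $f=\min\{1,(1+\delta)(1-\eta)\}$. Then $fM/N\to\infty$. None of the rules errs on a training pair, so each error is $\eta$ times its value conditional on pair 1 being absent.

Under this conditioning, the training set is an initial segment of a uniform random ordering of the other pairs. Its length has mean $(1+o(1))(1-\eta)M$. It obeys Chernoff's bounds, because occupation indicators are negatively associated [20].

Realize $S_{1-3\delta}\setminus\{1\}$ and $S\setminus\{1\}$ as initial segments of the same ordering, with binomial lengths. The training set lies between them except with a probability exponentially small in $fM$, so it is intermediate. Apply Proposition 3 at densities $(1-3\delta)f$ and $f$, and let $\delta\to0$. This proves (14). Lemma 3 extends it to the barycenter. ∎

For $P=o(4^N)$ we may replace $\eta$ by $e^{-P/M}$, and (14) becomes (1). For $P=o(2^N)$ it reduces to the replica prediction $c_\ell/\alpha$.

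The Bayes error is a lower bound for every algorithm. Hence, for $N2^{-N}\ll\epsilon\ll1$, reaching mean error $\epsilon$ on the uniform hypercube requires at least $(c_B-o(1))N/\epsilon$ examples. This holds for a random teacher, and therefore for the worst one.

We turn to the fluctuations. Let $X$ be the number of pairs misclassified by the Bayes rule, or by the bayesian perceptron, and put $\lambda=c_BN\eta/(1-\eta)$.

**Theorem 2.** *Let $N\to\infty$ and $P/N\to\infty$.*

*(i) If $\lambda\to\infty$, then $X/\lambda\to1$ in probability.*

*(ii) If $P=2^{N-1}(\ln N+x+o(1))$ with $x$ fixed, then $X$ converges in law to a Poisson variable of mean $c_Be^{-x}$. The largest probability with which any algorithm finds the whole truth table of the random teacher tends to $\exp(-c_Be^{-x})$.*

*Proof.* Keep the same $f$ and put $\theta=1-2\delta$. Realize the training set and $S_\theta\subset S$ as initial segments of a uniform ordering of all the pairs. Let $\mathcal E$ be the set of pairs misclassified by the Bayes rule based on $(\mathbf Y,D_\theta)$.

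By Proposition 1 and the tail bound, $|\mathcal E\cap S|/N\to(1-\theta)\kappa_B\sigma$ in probability. Given $(\mathbf v,\mathbf Y,S_\theta)$, the number $|\mathcal E\cap S|$ is binomial, with parameters $|\mathcal E|$ and $(1-\theta)f/(1-\theta f)$. Hence, in probability,

$$|\mathcal E|\sim\kappa_B\sigma N(1-\theta f)/f.$$

In both cases of the theorem $M\eta\to\infty$. The number of absent pairs is then asymptotic to $M\eta$, and the complement of $S_\theta$ has size asymptotic to $M(1-\theta f)$, in probability. On the event that the training set contains $S_\theta$, the absent pairs form, given their number, a uniform subset of this complement. The number $X^*$ of absent pairs in $\mathcal E$ is thus conditionally hypergeometric, with mean asymptotic to

$$\kappa_B\sigma N\eta/f=\lambda\cdot\kappa\sigma(1-\eta)/f.$$

In case (i), $X^*$ concentrates around this mean. In case (ii) it is asymptotically Poisson, since $\eta\to0$ and $|\mathcal E|/M\to0$. The factor multiplying $\lambda$ tends to one as $\delta\to0$ and $r\to\infty$.

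Conditionally on pair 1 being absent, both the training set and $(\mathbf Y,D_\theta)$ are intermediate for the wider segments used in Theorem 1. Lemma 3 then shows that $\mathbb E|X-X^*|/\lambda$ vanishes in the same limits. This proves the statements on $X$.

In case (ii) we have $f=1$ for large $N$, so the labels of all the other pairs are also intermediate data. By Lemma 3, with probability tending to $1-\exp(-c_Be^{-x})$, some absent pair has a true label of probability strictly below $\frac12$ given all the others. Flipping this label gives a more probable truth table that fits the training set. On this event the most probable table is wrong. Choosing the most probable table maximizes the probability of success, which proves the upper bound. The bayesian perceptron attains it. ∎

At $P=2^N$ there remain about $0.069N$ misclassified pairs. Perfect learning occurs near $P=2^{N-1}\ln N$. This is long before all the pairs have been seen, which takes about $2^{N-1}N\ln2$ examples.

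Finally, we consider the Shannon entropy of the teacher's Boolean function. It equals minus the mean logarithm of the fraction of the sphere occupied by the version space of the complete truth table.

**Theorem 3.** *For an isotropic random teacher, the entropy of the function $\boldsymbol\xi\mapsto\mathrm{sign}(\mathbf v\cdot\boldsymbol\xi)$ on $\{-1,1\}^N$ is*

$$(N-1)\ln\frac{2^{N-1}}N+\Big(\frac12+\ln\frac{\kappa}{\sqrt{2\pi}}\Big)N+o(N).$$

*Proof.* Take $f=1$ and write $\sigma_1=\sigma(1,r)$. By (12), (5) and dominated convergence,

$$\frac{H(D_1|\mathbf Y)}N\to\int_0^1\kappa\,\sigma(\theta,r)\,d\theta=\ln\frac r{\sigma_1}+\frac12\Big(1-\frac{\sigma_1^2}{r^2}\Big),$$

where the integral is computed from (2). Insert this in (13), together with $I(\mathbf v;\mathbf Y)=N\ln(\Lambda/r)$ and Lemma 2. Letting $r\to\infty$ gives

$$H(D_1)=(N-1)\ln\Lambda+\Big(\frac12+\ln\kappa\Big)N+o(N).$$

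It remains to substitute the value of $\Lambda$. ∎

The coefficient of the linear term is approximately $0.172$. The logarithm of Schläfli's bound on the number of threshold functions has the same form with coefficient $1$. We refer to [21] for this counting problem.

## IV. Conclusion

We have determined the learning curve of the bayesian perceptron with binary patterns and a noiseless isotropic teacher, for all training set sizes $P\gg N$. The law $0.442/\alpha$, derived for $P$ proportional to $N$, holds until the training set is a finite fraction of the hypercube. Its coefficient still governs the last errors, when the patterns are no longer random.

The exhaustion of the patterns lowers the error, as proposed in [1], by the factor $2\varphi/(e^{2\varphi}-1)$. Self-averaging persists as long as the mean number of errors diverges. It fails in a window of width of order $2^N$ around $P=2^{N-1}\ln N$, where the errors are Poisson distributed.

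Our estimates have relative error $o(1)$, so they do not resolve the $1/N$ corrections observed in [1] at fixed $\alpha$. They concern the error on binary test patterns. We have not determined the angle between the barycenter and the teacher, and we have not treated the minimizer of the optimal cost function of [1,5] at these sample sizes. Lemma 1 does not depend on the learning rule, and may be useful for both questions.

## References

1. A. Buhot, J.-M. Torres Moreno and M. B. Gordon, Phys. Rev. E **55**, 7434 (1997); arXiv:cond-mat/9703183.
2. H. S. Seung, H. Sompolinsky and N. Tishby, Phys. Rev. A **45**, 6056 (1992).
3. M. Opper and D. Haussler, Phys. Rev. Lett. **66**, 2677 (1991).
4. T. L. H. Watkin, Europhys. Lett. **21**, 871 (1993).
5. O. Kinouchi and N. Caticha, Phys. Rev. E **54**, R54 (1996).
6. B. Aubin, F. Krzakala, Y. M. Lu and L. Zdeborová, arXiv:2006.06560.
7. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).
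8. D. Haussler, M. Kearns and R. E. Schapire, Machine Learning **14**, 83 (1994).
9. P. M. Long, IEEE Trans. Neural Networks **6**, 1556 (1995).
10. S. Amari, Neural Networks **6**, 161 (1993).
11. H. Bauke, S. Franz and S. Mertens, arXiv:cond-mat/0402010.
12. C. Borgs, J. Chayes, S. Mertens and C. Nair, Random Struct. Algorithms **34**, 217 (2009).
13. M. Bayati, M. Lelarge and A. Montanari, Ann. Appl. Probab. **25**, 753 (2015); R. Dudeja, Y. M. Lu and S. Sen, Ann. Probab. **51**, 1616 (2023); T. Wang, X. Zhong and Z. Fan, Ann. Appl. Probab. **34**, 3943 (2024).
14. G. Yang, *Tensor Programs III: Neural Matrix Laws*, arXiv:2009.10685.
15. G. Yang, *ibid.*, Theorem 2.10 and Box 1. The inequalities (4) are from F. Otto and C. Villani, J. Funct. Anal. **173**, 361 (2000), which is the work meant by the citation [14] preceding (4).
16. A. S. Dalalyan and A. Karagulyan, Stochastic Process. Appl. **129**, 5278 (2019); arXiv:1710.00095.
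17. M. Cule and R. Samworth, Electron. J. Stat. **4**, 254 (2010).
18. D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).
19. L. Lovász and S. Vempala, Random Struct. Algorithms **30**, 307 (2007).
20. D. Dubhashi and D. Ranjan, Random Struct. Algorithms **13**, 99 (1998).
21. J. Kahn, J. Komlós and E. Szemerédi, J. Amer. Math. Soc. **8**, 223 (1995); X. Xie, arXiv:2609.29756; M. Anthony, arXiv:2606.29477.
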